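# The Expressive Power of Finite-Valued Minimal-Model Semantics for Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium logic obtains the answer sets of a program by minimizing its models in a three-valued logic. Charalambidis, Rondogiannis and Troumpoukis obtain preferred answer sets for logic programs with ordered disjunction (LPODs) by minimizing twice in a four-valued logic. We determine the reach of this method for finite propositional programs. Allow finitely many truth values and a fixed sequence of pointwise minimizations, interleaved with the removal of models that use certain values. We prove that a semantics can be defined in this way if and only if it is definable in a monadic second-order logic over the atoms and treats programs with disjoint alphabets independently. If the semantics also respects equivalence in the four-valued logic, and gives a single fact a nonempty meaning, then labelled tuples of the four values suffice. The same holds for here-and-there and disjunctive programs. Finally, the number of minimizations gives a strict hierarchy, without any complexity-theoretic assumption. The preferred answer sets above need two minimizations, whichever finite-valued logic is used, and no number suffices for the cardinality-preferred answer sets.

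**Keywords:** Ordered Disjunction, Minimal Models, Many-Valued Logic, Monadic Second-Order Logic.

## 1 Introduction

A semantics for logic programs is called purely model-theoretic when the meaning of a program is selected from its models by a criterion that does not consult the rules. The least model of a positive program is the first example (van Emden and Kowalski 1976). Pearce (1996) extended the idea to answer sets: add a third truth value, minimize, and discard the minimal models that use the new value.

Logic programs with ordered disjunction, or LPODs (Brewka 2002; Brewka et al. 2004), allow heads such as $a\times b$, read "$a$ if possible, otherwise $b$". Cabalar (2011) described their answer sets in Pearce's logic. Charalambidis et al. (2021) brought the preferences into the models as well, using a fourth truth value and a second minimization.

In each case a logic and an ordering were found for one semantics. This leaves open whether the second minimization is necessary, whether the next semantics will need yet another logic, and whether the method can fail. All three are instances of one question: *which semantics can be obtained by adding truth values and minimizing?*

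We answer it for finite propositional programs, finite-valued logics and pointwise orderings. This setting contains the three constructions above, and "model-theoretic" will always refer to it. Our contributions are the following.

- A semantics is model-theoretic if and only if it is *monadic* and *modular* (Theorem 1). Monadic means definable by quantifying over sets of atoms, with rules inspected by finite automata. Modular means that programs over disjoint alphabets do not influence each other.

- The four-valued logic of Charalambidis et al. is expressively complete (Theorem 2). Suppose that a monadic, modular semantics respects equivalence in that logic and gives a single fact a nonempty meaning. Then it can be defined with the same truth tables, applied coordinatewise to labelled tuples of values. Here-and-there is complete in the same sense for normal and for disjunctive programs.

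- Finitely many truth values cannot replace a minimization. For every $k\ge1$, some semantics for LPODs needs exactly $k$ minimizations (Theorem 4). That of Charalambidis et al. needs exactly two (Theorem 3). The cardinality-preferred answer sets are not model-theoretic (Theorem 5).

Sections 2 and 3 contain the definitions, and Section 4 explains the main ideas. Sections 5 to 7 state the results, and Section 8 discusses related work. All proofs are in the appendices.

## 2 Background on LPODs and Their Logic

**Definition 1.** A *rule* is a string
$$\mathcal C_1\times\cdots\times\mathcal C_n\leftarrow A_1,\dots,A_m,\ \mathit{not}\,B_1,\dots,\mathit{not}\,B_k\qquad(n\ge1,\ m,k\ge0),$$
where the $A_i$ and $B_j$ are atoms and each *option* $\mathcal C_i$ is a nonempty disjunction of atoms. Atoms may be repeated. A *program* is a finite set of rules over a specified finite nonempty alphabet $\Sigma$. The *shape* of a rule is obtained by replacing its atoms with blanks. A *language* consists of all programs whose rules have shapes in a given set.

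The language of all programs is that of *disjunctive LPODs* (DLPODs). In an *LPOD* every option is an atom. In a *disjunctive program* every rule has one option. A *normal program* meets both restrictions. Like Faber et al. (2008), we leave out strong negation. We omit the arrow when displaying a fact.

**Definition 2.** A *logic* $L$ consists of a finite set $V$ of truth values, a set $D\subseteq V$ of designated values, a value for the empty body, and arbitrary truth tables for $\times$, $\vee$, $\wedge$ (the comma), $\leftarrow$ and $\mathit{not}$. Repeated connectives associate to the left. A map $I:\Sigma\to V$ is a *model* of $P$ if it gives every rule a designated value. The set of models is $\mathrm{Mod}_L(P)$. Two programs over the same alphabet are *$L$-equivalent* if they have the same models.

The logic $L_4$ of Charalambidis et al. (2021) has values $F<F^*<T^*<T$. Only $T$ is designated, and the empty body has value $T$. Conjunction is minimum, disjunction is maximum, and
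$$\mathit{not}\,v=\begin{cases}T&v\le F^*\\F&\text{otherwise,}\end{cases}\qquad (u\leftarrow v)=\begin{cases}T&u\ge v\\F&\text{otherwise,}\end{cases}\qquad u\times v=\begin{cases}v&u=F^*\\u&\text{otherwise.}\end{cases}$$
We write $\mathrm{HT}$ for its restriction to $\{F,T^*,T\}$. On disjunctive programs this gives the models of the logic of here-and-there.

Let $P$ be an LPOD and $N\subseteq\Sigma$. For each rule that has no $B_j$ in $N$ and some option in $N$, form the rule $C\leftarrow A_1,\dots,A_m$, where $C$ is the first option in $N$. The set $N$ is an *answer set* if it is the least model of these rules and satisfies $P$ classically, with $\times$ read as $\vee$. We write $\mathrm{AS}(P)$ for the set of answer sets.

Let $\preceq$ be the partial order generated by $F\prec F^*$ and $F\prec T^*\prec T$, extended pointwise to interpretations. A model is *solid* if it does not use $T^*$. Charalambidis et al. (2021) prove that $M\mapsto\{a:M(a)=T\}$ is a bijection from the solid $\preceq$-minimal $L_4$-models of an LPOD to its answer sets. Among these models they select the ones whose set of $F^*$-atoms is minimal under inclusion. We write $\mathrm{Pref}(P)$ for the corresponding answer sets.

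The earlier criteria of Brewka et al. (2004) use degrees. A rule has degree $1$ in an answer set if its body is false there. Otherwise its degree is the position of its first true option. Under the *Pareto* criterion, $N$ beats $N'$ if no rule has a larger degree in $N$ and some rule has a smaller one. Under the *cardinality* criterion, $N$ beats $N'$ if $N$ has more rules of degree $i$, for the least $i$ at which the counts differ. The unbeaten answer sets are preferred.

## 3 Model-Theoretic, Monadic and Modular Semantics

A *semantics* for a language has a finite set $W$ of output values and assigns a set $\mathrm{Sem}(P)\subseteq W^\Sigma$ to each program. When $W=\{F,T\}$, we identify outputs with sets of atoms.

A preorder $\le$ on $V$ extends pointwise to $V^\Sigma$. For $S\subseteq V^\Sigma$, let
$$\min\nolimits_\le S=\{I\in S:\text{ every }J\in S\text{ with }J\le I\text{ satisfies }I\le J\}.$$

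**Definition 3.** A *$k$-step scheme* over a logic $L$ consists of sets $G_0,\dots,G_k\subseteq V$, preorders $\le_1,\dots,\le_k$ on $V$, and a map $c:V\to W$. Given $P$, put
$$S_0(P)=\mathrm{Mod}_L(P)\cap G_0^\Sigma,\qquad S_i(P)=\big(\min\nolimits_{\le_i}S_{i-1}(P)\big)\cap G_i^\Sigma .$$
The scheme defines the semantics $P\mapsto\{c\circ I:I\in S_k(P)\}$. A semantics is *model-theoretic* if some scheme over some logic defines it. Its *depth* is the least number of steps of such a scheme.

**Example 1.** The semantics $\mathrm{AS}$ has a one-step scheme over $L_4$. Take $G_0=V$, the order $\preceq$, $G_1=\{F,F^*,T\}$, and let $c$ send every value other than $T$ to $F$. For $\mathrm{Pref}$, add a step with $G_2=V$ in which $u\le_2v$ means that $u=F^*$ implies $v=F^*$.

We now define two properties that mention neither truth tables nor minimization. A *colouring* is a map from $\Sigma$ to a fixed finite nonempty set. A set of atoms is a colouring with two colours, and a tuple of colourings is again a colouring. The *$X$-word* of a rule is the string obtained by replacing each atom $a$ with its colour $X(a)$.

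**Definition 4.** *Monadic formulas* have variables that range over colourings, each with its own set of colours. They are built with $\wedge,\vee,\neg,\exists$ from two kinds of tests on a tuple $X$ of variables:

- *atom tests*, which say that $X(a)\in R$ for every atom $a$, where $R$ is a fixed set of colours;
- *rule tests*, which say that the $X$-word of every rule lies in $K$, where $K$ is a fixed regular language.

The *negation depth* of a formula is its largest number of nested negations. A semantics is *monadic* if one formula $\varphi(X)$ expresses $X\in\mathrm{Sem}(P)$ for every program $P$ of its language.

Inclusion is an atom test, so we can define singletons and quantify over single atoms. By the theorem of Büchi (1960), a rule test can check any monadic second-order property of the coloured string of a rule. If the length of rules is bounded, Definition 4 gives ordinary monadic second-order logic over the structure with universe $\Sigma$ and one relation for each shape.

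For sets $S,S'$ of colourings of disjoint alphabets, let $S\otimes S'=\{I\cup I':I\in S,\ I'\in S'\}$. Write $P\sqcup P'$ for the union of programs over disjoint alphabets.

**Definition 5.** A semantics is *modular* if $\mathrm{Sem}(P\sqcup P')=\mathrm{Sem}(P)\otimes\mathrm{Sem}(P')$ for all such $P,P'$.

## 4 An Intuitive Overview of the Results

A scheme can be written out as a monadic formula, and pointwise minimization treats disjoint programs separately. The difficulty lies in the converse, since a scheme has no operation of negation or disjunction.

Equilibrium logic suggests how to obtain negation. There, a model containing $T^*$ serves only to eliminate the solid model above it. To complement a set $Q$ of colourings, we create a "high" copy of every colouring and a "low" copy of every member of $Q$. A high copy is then minimal exactly when it lies outside $Q$.

This requires every interpretation to be entirely high or entirely low. So we need a *switch*: a bit that has the same value at all atoms. Suitable truth tables force the atoms of each rule to agree on a bit, which gives a switch on a connected program. Modularity takes care of the other programs.

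If the truth tables of $L_4$ must be kept, the rules can no longer carry such a bit. We show that minimization can produce it. Two steps find all the ways in which a set of models decomposes as a product. If the set is indecomposable, the only answers are $\emptyset$ and $\Sigma$, and these are the two positions of a switch.

For the lower bounds, observe that a model selected in one step remains selected when we add rules that it satisfies. If that model settles for $b$ in $a\times b$, it must therefore violate every set of new rules that would make $a$ possible. A bounded number of bits per atom cannot record all these sets. With more steps, a scheme becomes a Boolean circuit with one further layer per step, and lower bounds for circuits apply.

## 5 A Characterization of the Model-Theoretic Semantics

The first lemma identifies what truth tables can do without minimization.

**Lemma 1.** *For every logic $L$, the condition $X\in\mathrm{Mod}_L(P)$ is a rule test. Conversely, every rule test is defined by a scheme with no steps.*

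The next two lemmas translate between schemes and formulas. A program is *connected* if the graph on $\Sigma$ that joins atoms occurring in a common rule is connected.

**Lemma 2.** *The semantics of a $k$-step scheme is modular, and is defined by a monadic formula of negation depth at most $k+1$.*

**Lemma 3.** *For every monadic formula of negation depth at most $k$, some $k$-step scheme agrees with it on all connected programs.*

**Theorem 1.** *A semantics for any language is model-theoretic if and only if it is monadic and modular. In that case its depth $d$, and the least negation depth $e$ of a formula defining it, satisfy $d\le e\le d+1$.*

One can therefore show that a semantics is model-theoretic without looking for a logic.

**Example 2.** A finite automaton can read the $(X,Y)$-word of a rule and decide whether its degree in $X$ is at most its degree in $Y$. Since $\mathrm{AS}$ is monadic, so is the Pareto semantics. It is also modular, because the Pareto order of a disjoint union is the product of the two orders. Hence it is model-theoretic.

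**Example 3.** Give a normal program its answer sets if it has any, and its minimal classical models otherwise. This semantics is monadic. The program $\{q\leftarrow\mathit{not}\,r\}$ has only the meaning $\{q\}$, but after adding $p\leftarrow\mathit{not}\,p$ we also obtain $\{p,r\}$. So the semantics is not modular, and no scheme defines it.

## 6 Expressive Completeness of the Four-Valued Logic

The proof of Theorem 1 builds new truth tables for each semantics. We now show that the known ones suffice.

**Definition 6.** Let $m\ge0$ and let $\Lambda$ be a finite nonempty set. The *labelled power* $L^m[\Lambda]$ has values $V^m\times\Lambda$ and designated values $D^m\times\Lambda$. Its connectives and its empty body are evaluated coordinatewise on $V^m$, and return a fixed label.

A model in $L^m[\Lambda]$ is a tuple of $m$ models in $L$, together with an arbitrary labelling of the atoms. A semantics defined over a labelled power therefore *respects $L$-equivalence*: it gives $L$-equivalent programs the same meaning.

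We consider the following *standard cases*:

- $L=L_4$, with the language of LPODs or of DLPODs;
- $L=\mathrm{HT}$, with the language of normal or of disjunctive programs.

Here $\mathrm{HT}$-equivalence is the usual strong equivalence (Lifschitz et al. 2001). For LPODs, $L_4$-equivalence is strong equivalence under the four-valued semantics (Charalambidis et al. 2022).

An *$L$-formula* is a monadic formula whose only rule tests have the form $X\in\mathrm{Mod}_L(P)$.

**Lemma 4.** *In each standard case, every monadic semantics that respects $L$-equivalence is defined by an $L$-formula.*

Both $L$-formulas and schemes over labelled powers use $P$ only through $\mathrm{Mod}_L(P)$. They can thus be evaluated on any nonempty $S\subseteq V^\Sigma$ in place of that set. Call such an $S$ *prime* if it is not of the form $S_1\otimes S_2$ for a partition of $\Sigma$ into two nonempty parts.

**Lemma 5.** *For every logic $L$ and every $L$-formula, some scheme over a labelled power of $L$ agrees with the formula on all prime sets.*

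**Theorem 2.** *In each standard case, let $\mathrm{Sem}$ be a semantics that gives the one-fact program $\{t\}$, over the alphabet $\{t\}$, a nonempty meaning. The following are equivalent.*

1. *$\mathrm{Sem}$ is defined by a scheme over a labelled power of $L$.*
2. *$\mathrm{Sem}$ is model-theoretic and respects $L$-equivalence.*
3. *$\mathrm{Sem}$ is monadic and modular, and respects $L$-equivalence.*

The scheme over the labelled power may have more steps than the depth of $\mathrm{Sem}$.

## 7 The Number of Minimizations

We first show that a second minimization is forced by the informal reading of ordered disjunction.

**Definition 7.** A two-valued semantics for LPODs is *faithful* if the following hold whenever $P$ consists of normal rules and one fact $a\times b$:

- $\mathrm{Sem}(P)\subseteq\mathrm{AS}(P)$, and $\mathrm{Sem}(P)$ is nonempty if $\mathrm{AS}(P)$ is;
- if some answer set contains $a$, then every member of $\mathrm{Sem}(P)$ contains $a$.

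**Theorem 3.** *No faithful semantics has depth less than two. The semantics $\mathrm{Pref}$ is faithful and has depth exactly two.*

The same argument applies to a semantics that is computable in polynomial time, so depth is not just a measure of computational complexity.

**Proposition 1.** *The well-founded semantics of normal programs has depth exactly two.*

For larger depths we use circuits with AND and OR gates of unbounded fan-in and negations only at the inputs. Given a program $P$ and rules $r_1,\dots,r_N$ over $\Sigma$, let $P_x=P\cup\{r_j:x_j=1\}$ for $x\in\{0,1\}^N$.

**Lemma 6.** *Let $\mathrm{Sem}$ be defined by a $k$-step scheme with truth values $V$, and let $I\in W^\Sigma$. The condition $I\in\mathrm{Sem}(P_x)$ is computed from $x$ by a circuit of depth at most $k+2$ with at most $2(k+1)|V|^{|\Sigma|}+1$ gates.*

**Theorem 4.** *For every $k\ge1$ there is a semantics $\mathrm{Sem}_k$ for LPODs that has depth exactly $k$ and satisfies $\mathrm{Pref}(P)\subseteq\mathrm{Sem}_k(P)\subseteq\mathrm{AS}(P)$ for every $P$.*

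**Theorem 5.** *No scheme defines the cardinality-preferred answer sets, even on LPODs whose heads have at most two options.*

The lower bounds in this section do not depend on pointwise comparison. Their proofs apply unchanged to arbitrary preorders on $V^\Sigma$ and arbitrary subsets of $V^\Sigma$, provided that these depend only on $\Sigma$.

## 8 Related and Future Work

Definition 3 abstracts the constructions of Pearce (1996) and Charalambidis et al. (2021). The latter authors ask how their approach relates to equilibrium logic. Theorems 2 and 3 give one answer: the two underlying logics have the same completeness property, but no finite-valued variant of the equilibrium construction yields $\mathrm{Pref}$. Baumann and Strass (2022) study when strong equivalence has a characterizing logic. Their logics are abstract and need not be truth-functional.

Monadic second-order definitions of nonmonotonic semantics are familiar from algorithms for bounded treewidth (Gottlob et al. 2010), and Lemma 2 is an encoding of that kind. To our knowledge, the converse in Theorem 1 and the completeness result of Theorem 2 are new. Theorem 2 follows the pattern of expressive completeness theorems such as that of Janin and Walukiewicz (1996), with $L$-equivalence in the role of bisimulation.

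Using minimality to simulate a quantifier is a standard device in hardness proofs (Eiter and Gottlob 1995). Nested circumscription (Cadoli et al. 2005) and sequences of preference relations (Van Nieuwenborgh et al. 2004) are known to climb the polynomial hierarchy. Those results encode problem instances by new theories or programs, and they separate levels only if that hierarchy does not collapse. Here the program and its alphabet stay fixed, and the separations are unconditional.

Several tools are borrowed. The passage from quantifiers to gates is due to Furst et al. (1984), and Theorem 4 rests on the depth hierarchy of Sipser (1983) and Håstad (1986). Theorem 3 is a fooling-set argument (Kushilevitz and Nisan 1997). The construction for Lemma 5 was suggested by the guarded universal quantifier in the product-preserving formulas of Palyutin (1980). Proposition B1 adapts the state elimination of McNaughton and Yamada (1960).

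Our characterization does not cover programs with variables, infinitely many truth values, or orderings that are not pointwise. The minimum-model semantics of Rondogiannis and Wadge (2005) uses the last two features to obtain the well-founded model in one step. The proof of Proposition 1 shows that finitely many values could not achieve this. It would be useful to characterize that wider setting, and to find the least number of truth values needed for a given semantics. Our constructions make no attempt to keep this number small.

## Appendix A Proofs of Section 5

We repeatedly use the *product law*: the minimal elements of a product of preordered sets are the tuples of minimal elements. In particular, running the steps of a scheme on $S\otimes S'$ gives the $\otimes$-product of the results on $S$ and on $S'$.

**Lemma 1.** *Being an $L$-model is a rule test, and every rule test is defined by a scheme with no steps.*

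*Proof.* A finite automaton can evaluate a rule from left to right. It stores the values of the head, the current option and the body read so far. This proves the first claim.

Conversely, consider a rule test with colours $U$ and regular language $K$. Choose a morphism $\eta$ from words to a finite monoid $V$ that recognizes $K$ and each one-letter language $\{u\}$, $u\in U$. Then $K=\eta^{-1}(\eta(K))$, and $\eta$ is injective on $U$. For each binary connective $\circ$, put $v\circ v'=v\,\eta(\circ)\,v'$. Put $\mathit{not}\,v=\eta(\mathit{not})\,v$, and give the empty body the identity of $V$.

Under $\eta\circ X$, the value of a rule is the image of its $X$-word. So it suffices to take $D=\eta(K)$, $G_0=\eta(U)$, and a map $c$ that inverts $\eta$ on $G_0$. ∎

**Lemma 2.** *The semantics of a $k$-step scheme is modular and has a defining formula of negation depth at most $k+1$.*

*Proof.* Modularity follows from the product law, since $\mathrm{Mod}_L(P\sqcup P')=\mathrm{Mod}_L(P)\otimes\mathrm{Mod}_L(P')$.

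By Lemma 1, $S_0$ is defined by a conjunction $\varphi_0$ of two tests. The set $S_i$ is defined by
$$\varphi_i(X)=\varphi_{i-1}(X)\wedge X\in G_i^\Sigma\wedge\neg\exists Y\big(\varphi_{i-1}(Y)\wedge Y\le_iX\wedge\neg(X\le_iY)\big).$$
All the new conditions are atom tests. By induction, $\varphi_i$ has negation depth at most $i+1$. The semantics is defined by $\exists Y(\varphi_k(Y)\wedge X=c\circ Y)$. ∎

The next two propositions serve both Lemma 3 and Lemma 5, so we prove them in two settings.

- **(a)** The inputs are programs, schemes may use any logic, and the *basic tests* are the rule tests.
- **(b)** A logic $L$ is fixed, the inputs are nonempty sets $S\subseteq V^\Sigma$, schemes use labelled powers of $L$, and the basic test is $X\in S$.

A *query* $Q$ assigns to each input a set of colourings with a fixed colour set. It is *$k$-definable* if a $k$-step scheme defines it. We write $\langle Q,Q'\rangle$ for the query consisting of all colourings $a\mapsto(X(a),X'(a))$ with $X\in Q$ and $X'\in Q'$.

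**Proposition A1.** *In both settings, the query $U^\Sigma$ and the basic tests are $0$-definable. If $Q$ and $Q'$ are $k$-definable, then so are $\langle Q,Q'\rangle$, every restriction $Q\cap G^\Sigma$, and every recolouring $\{h\circ X:X\in Q\}$. For every preorder on the colours, $\min_\le Q$ is $(k+1)$-definable.*

*Proof.* For $U^\Sigma$, use a logic with value set $U$ in which every value is designated; in setting (b) this is $L^0[U]$. The basic tests are covered by Lemma 1 in setting (a), and by $L$ itself in setting (b).

For $\langle Q,Q'\rangle$, take the products of the two logics, of their preorders, of their sets $G_i$ and of their output maps. The product law gives the result. A product of labelled powers of $L$ is again one.

For a restriction, replace $G_k$ by $G_k\cap c^{-1}(G)$. For a recolouring, replace $c$ by $h\circ c$. For minimization, add a step with $G_{k+1}$ the set of all values and with $u\le_{k+1}v$ if and only if $c(u)\le c(v)$. ∎

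Taking equality as the preorder shows that a $k$-definable query is also $(k+1)$-definable.

Let $\mathrm{Switch}$ be the query consisting of the two constant maps $\Sigma\to\{0,1\}$. For a query $Q$, let $Q^+$ consist of $Q$ together with the constant map to a new colour $\bot$. This extra member keeps all sets nonempty.

**Proposition A2.** *In either setting, suppose that on some class of inputs $\mathrm{Switch}$ is $d$-definable, and so is $Q^+$ for every basic test $Q$. Then every formula of negation depth at most $k$, built from atom tests and basic tests, is $(d+k)$-definable on that class.*

*Proof.* We show by induction on the formula that $Q^+$ is $(d+k)$-definable, where $Q$ is its query. Excluding the colour $\bot$ then gives $Q$. Every operation below comes from Proposition A1, and only the last adds a step.

*Atom tests.* Recolour $\langle\mathrm{Switch},U^\Sigma\rangle$ by $(1,u)\mapsto u$ and $(0,u)\mapsto\bot$. This gives $(U^\Sigma)^+$. Now restrict to $R\cup\{\bot\}$.

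*Changing the variables.* Permuting, repeating or adding variables replaces $Q$ by $Q'=\{X\in U^\Sigma:h\circ X\in Q\}$ for some map $h$. To obtain $Q'^+$, restrict $\langle(U^\Sigma)^+,Q^+\rangle$ to the colours $(u,h(u))$ and $(\bot,\bot)$, and keep the first coordinate. We may therefore assume that the two sides of a connective have the same variables.

*Conjunction.* Restrict $\langle Q^+,Q'^+\rangle$ to pairs of equal colours and keep one coordinate.

*Disjunction.* Restrict $\langle Q^+,Q'^+\rangle$ to pairs that contain $\bot$. Each of the two colourings is $\bot$ everywhere or nowhere, so a pair survives exactly when one of them is constantly $\bot$. Recolour $(u,\bot)$ and $(\bot,u)$ to $u$, including the case $u=\bot$. The result is $(Q\cup Q')^+$.

*Existential quantification.* Recolour by dropping a coordinate, and send $\bot$ to $\bot$.

*Negation.* Let $Q$ have colours $U$. Recolour $(U^\Sigma)^+$ by $u\mapsto(u,1)$ and $Q^+$ by $u\mapsto(u,0)$, leaving $\bot$ fixed, and form their union as above. Minimize with respect to the order whose only strict comparisons are $(u,0)<(u,1)$. All tags are constant, so the copy of $X$ tagged $1$ is minimal exactly when $X\notin Q$. Restrict to $\bot$ and the colours tagged $1$, and erase the tags. The result is $(U^\Sigma\setminus Q)^+$. ∎

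**Lemma 3.** *A monadic formula of negation depth at most $k$ agrees with a $k$-step scheme on connected programs.*

*Proof.* We verify the hypotheses of Proposition A2 in setting (a), with $d=0$. On a connected program, $\mathrm{Switch}$ is the rule test "all atoms of the rule have the same colour".

Let $Q$ be the rule test given by $K$. Add to $K$ all words in which every colour is $\bot$. The resulting language is regular. A colouring that passes the new test gives $\bot$ to all or none of the atoms of each rule. By connectedness, it is $\bot$ everywhere or nowhere. So the new test is $Q^+$. Both tests are $0$-definable by Lemma 1. ∎

**Theorem 1.** *A semantics is model-theoretic if and only if it is monadic and modular, and then $d\le e\le d+1$.*

*Proof.* Lemma 2 gives necessity and $e\le d+1$. Conversely, let a modular semantics be defined by a formula of negation depth $e$. By Lemma 3, an $e$-step scheme agrees with it on connected programs. Every program is a disjoint union of connected programs of the same language, and both semantics are modular. Hence they agree everywhere, and $d\le e$. ∎

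## Appendix B Proofs of Section 6

In this appendix, "expressible" means expressible by an $L$-formula, possibly with further free variables as parameters.

Rules can be arbitrarily long, so Lemma 4 requires a way to describe long sequences of sets. Fix a finite set of *states*. For states $p,q$, let $\delta_{pq}(U,C)$ be an expressible condition on sets of atoms that remains true when $U$ grows. A *move* goes from $(p,U)$ to $(q,U\cup C)$ if $\delta_{pq}(U,C)$ holds. A *run* is a possibly empty sequence of consecutive moves. Let $R_{pq}(U,U')$ say that some run from $(p,U)$ ends in state $q$ with a set that contains $U'$.

**Proposition B1.** *Each $R_{pq}$ is expressible.*

*Proof.* A run can be replayed from any larger initial set, and its final set then contains the original final set. For a set $H$ of states, define $R^H_{pq}$ like $R_{pq}$, but require all intermediate states to lie in $H$. We use induction on $H$. First, $R^\emptyset_{pq}(U,U')$ is
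$$(p=q\wedge U'\subseteq U)\ \vee\ \exists C\big(\delta_{pq}(U,C)\wedge U'\subseteq U\cup C\big).$$

Let $s\notin H$. Call $Z$ *closed* if $R^H_{ss}(Z,Z')$ implies $Z'\subseteq Z$ for all $Z'$. The set $\Sigma$ is closed, and replaying runs shows that intersections of closed sets are closed. So $U$ has a least closed superset $\mathrm{cl}(U)$, and the relation $Z=\mathrm{cl}(U)$ is expressible.

Start at $(s,U)$ and repeatedly follow runs from $s$ to $s$ with intermediate states in $H$. The current set stays inside $\mathrm{cl}(U)$, again by replaying. As long as it is not closed, some such run strictly enlarges it. Hence $\mathrm{cl}(U)$ can be reached. It follows that $R^{H\cup\{s\}}_{pq}(U,U')$ is equivalent to
$$R^H_{pq}(U,U')\ \vee\ \exists Z\big(R^H_{ps}(U,Z)\wedge R^H_{sq}(\mathrm{cl}(Z),U')\big).$$
For one direction, cut a run at its first and last intermediate visits to $s$. For the other, go to $s$, loop until the set contains $\mathrm{cl}(Z)$, and replay the run to $q$. ∎

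**Lemma 4.** *In each standard case, a monadic semantics that respects $L$-equivalence is defined by an $L$-formula.*

*Proof.* Let $\varphi$ define the semantics.

*Step 1: passing to all consequences.* Let $\mathrm{Cn}(P)$ be the set of all rules of the language, over $\Sigma$, that hold in every $L$-model of $P$. This set is infinite, but rule tests make sense on it.

There are finitely many rule tests in $\varphi$ and finitely many colourings for each. Whenever a test fails on $\mathrm{Cn}(P)$ under some colouring, add to $P$ one rule of $\mathrm{Cn}(P)$ that witnesses the failure. The result is a program $P'$ that is $L$-equivalent to $P$, and every test has the same outcomes on $P'$ as on $\mathrm{Cn}(P)$. Thus $\mathrm{Sem}(P)=\mathrm{Sem}(P')$ is the set that $\varphi$ defines on $\mathrm{Cn}(P)$.

Regular languages are closed under complement. It therefore suffices to express the following statement, for a given deterministic finite automaton $\mathcal A$:

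> $(\ast)$ $\mathcal A$ accepts the $X$-word of some rule in $\mathrm{Cn}(P)$.

*Step 2: describing the consequences.* The value of a body under $I$ depends only on its sets $A$ and $B$ of positive and negated atoms. Denote it by $I(A,B)$. The value of an option depends only on its set $C$ of atoms. Denote it by $I(C)$. Define:

- $\mathrm{Next}(A,B,U,C)$: every model $I$ of $P$ with $I(u)\le F^*$ for all $u\in U$ has $I(C)=F^*$ or $I(C)\ge I(A,B)$;
- $\mathrm{Last}(A,B,U,C)$: every such model has $I(C)\ge I(A,B)$.

Both conditions are expressible, and both remain true when $U$ grows.

Consider a rule with body sets $A,B$ and option sets $C_1,\dots,C_n$, and put $U_j=C_1\cup\dots\cup C_{j-1}$. We claim that it lies in $\mathrm{Cn}(P)$ if and only if
$$\mathrm{Next}(A,B,U_j,C_j)\text{ for all }j<n,\quad\text{and}\quad\mathrm{Last}(A,B,U_n,C_n).$$

Suppose these conditions hold, and let $I$ be a model of $P$. Let $j$ be the first index with $I(C_j)\ne F^*$, or $j=n$ if there is none. The head has value $I(C_j)$, and all atoms of $U_j$ have value at most $F^*$. The $j$-th condition gives $I(C_j)\ge I(A,B)$, so $I$ satisfies the rule.

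Conversely, suppose the rule lies in $\mathrm{Cn}(P)$. Fix $j$ and a model $I$ that is at most $F^*$ on $U_j$. If $I(A,B)=F$, there is nothing to prove. Otherwise the head is not $F$. The options before $C_j$ have values in $\{F,F^*\}$, and the first $F$ among them would be the value of the head. So they all have value $F^*$. Now either $j<n$ and $I(C_j)=F^*$, or the head has value $I(C_j)$, which is then at least $I(A,B)$. This proves the claim.

*Step 3: running the automaton.* For states $p,q$ of $\mathcal A$, let $\mathrm{Opt}_{pq}(C)$ say that some option of the language has exactly the atoms $C$, and its $X$-word leads from $p$ to $q$. If options are single atoms, this is clearly expressible.

If disjunctions are allowed, quantify over the first atom $a_1\in C$ and read its colour. Then apply Proposition B1 to the moves that choose an atom $a\in C$, read the two symbols $\vee\,X(a)$, and add $a$ to the current set. Require a run from $\{a_1\}$ that ends in state $q$ with a set containing $C$. This expresses $\mathrm{Opt}_{pq}(C)$.

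Let $\mathrm{Body}_{pq}(A,B)$ say that the arrow, followed by some body with sets $A,B$, leads from $p$ to $q$. It is expressed in the same way, by treating the positive and negative lists in turn, with separate cases for empty lists.

Finally, apply Proposition B1 with parameters $A,B$, where $\delta_{pq}(U,C)$ says that $\mathrm{Next}(A,B,U,C)$ holds and that some option with atoms $C$, followed by $\times$, leads from $p$ to $q$. Let $p_0$ be the initial state. By Step 2, $(\ast)$ is equivalent to
$$\bigvee_{p,\,q,\ f\text{ accepting}}\exists A,B,U,C\ \big(R_{p_0p}(\emptyset,U)\wedge\mathrm{Last}(A,B,U,C)\wedge\mathrm{Opt}_{pq}(C)\wedge\mathrm{Body}_{qf}(A,B)\big).$$
The set $U$ may be smaller than the union of the earlier options. This is harmless, because $\mathrm{Last}$ remains true when $U$ grows. For the languages without $\times$, replace $R_{p_0p}(\emptyset,U)$ by the condition that $p=p_0$ and $U=\emptyset$. ∎

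**Lemma 5.** *Every $L$-formula agrees on prime sets with a scheme over a labelled power of $L$.*

*Proof.* We work in setting (b). For $Z\subseteq\Sigma$, let $\mathrm{mix}_Z(I,J)$ agree with $I$ on $Z$ and with $J$ elsewhere. Say that $Z$ *splits* $S$ if $\mathrm{mix}_Z(I,J)\in S$ for all $I,J\in S$. A nonempty proper subset $Z$ splits $S$ exactly when $S$ is the $\otimes$-product of its restrictions to $Z$ and $\Sigma\setminus Z$. We define the splitting sets in two steps.

Start from all tuples $(I,J,M,Z)$ with $I,J,M\in S$ and $Z\subseteq\Sigma$, using $L^3[\{0,1\}]$. Let $\Delta$ be the set of atoms at which $M$ differs from $\mathrm{mix}_Z(I,J)$. Whether $a\in\Delta$ depends only on the value of the tuple at $a$, so both of the following steps are pointwise.

1. Keep $I,J,Z$ fixed and minimize $\Delta$ under inclusion, letting $M$ vary.
2. Keep $Z$ fixed and maximize $\Delta$ under inclusion, letting $I,J,M$ vary. Then discard the tuples with $\Delta\neq\emptyset$.

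For each $(I,J,Z)$, at least one tuple survives the first step. If $\mathrm{mix}_Z(I,J)\in S$, all these survivors have $\Delta=\emptyset$. Otherwise none has.

A tuple with $\Delta=\emptyset$ survives the second step exactly when all survivors of the first step with the same $Z$ have $\Delta=\emptyset$. So the sets $Z$ that remain are exactly those that split $S$. For prime $S$, these are $\emptyset$ and $\Sigma$. Hence $\mathrm{Switch}$ is $2$-definable on prime sets.

Since $S$ is nonempty, recolouring $\langle\mathrm{Switch},S\rangle$ by $(1,v)\mapsto v$ and $(0,v)\mapsto\bot$ gives $S^+$. Proposition A2 now applies with $d=2$. ∎

**Theorem 2.** *In each standard case, if a single fact has a nonempty meaning, then conditions 1 to 3 are equivalent.*

*Proof.* Condition 1 implies condition 2 by Definition 6, and conditions 2 and 3 are equivalent by Theorem 1. Assume condition 3. By Lemma 4, some $L$-formula $\psi$ defines $\mathrm{Sem}$.

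We use two properties of $L_4$ and $\mathrm{HT}$. The constant interpretation $T$ is a model of every program. The only model of the one-fact program $\{t\}$ is $t\mapsto T$.

For a nonempty $S\subseteq V^\Sigma$, take a new atom $t$, evaluate $\psi$ on $S\otimes\{t\mapsto T\}$, and restrict the resulting colourings to $\Sigma$. Call this set $\Phi(S)$.

The query $\Phi$ is defined by an $L$-formula. To see this, translate each subformula of $\psi$ once for each choice of colours that its free variables give to $t$. An atom test or a model test stays as it is if it succeeds at $t$, and becomes false otherwise. Boolean connectives are kept. An existential quantifier acquires a finite disjunction over the colour at $t$. At the end, take the disjunction over the output colour at $t$. By Lemma 5, some scheme $\sigma$ over a labelled power of $L$ agrees with $\Phi$ on prime sets.

Let $P$ be a program. Its set of models is nonempty, so repeated splitting gives
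$$\mathrm{Mod}_L(P)=S_1\otimes\cdots\otimes S_m,$$
where each $S_i$ is prime, over an alphabet $\Sigma_i$. Form a program $P_i$ over $\Sigma_i\cup\{t_i\}$ by replacing every atom of $P$ outside $\Sigma_i$ with one new atom $t_i$, and adding the fact $t_i$. This program belongs to the same language. Every $S_j$ contains the constant interpretation $T$, so
$$\mathrm{Mod}_L(P_i)=S_i\otimes\{t_i\mapsto T\}.$$
Consequently $P_1\sqcup\dots\sqcup P_m$ is $L$-equivalent to $P\sqcup\{t_1\}\sqcup\dots\sqcup\{t_m\}$. Since $\mathrm{Sem}$ is modular and respects $L$-equivalence,
$$\mathrm{Sem}(P_1)\otimes\cdots\otimes\mathrm{Sem}(P_m)=\mathrm{Sem}(P)\otimes\mathrm{Sem}(\{t_1\})\otimes\cdots\otimes\mathrm{Sem}(\{t_m\}).$$
The last $m$ factors are nonempty. Restricting both sides to $\Sigma$ therefore gives
$$\mathrm{Sem}(P)=\bigotimes_i\Phi(S_i)=\bigotimes_i\sigma(S_i)=\sigma(\mathrm{Mod}_L(P)),$$
where the last equality is the product law. ∎

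## Appendix C Proofs of Section 7

The first two proofs use the following property of one-step schemes. If $P$ and $P'$ have the same alphabet, then
$$S_1(P)\cap S_1(P')\subseteq S_1(P\cup P').\tag{1}$$
Indeed, $S_0(P\cup P')=S_0(P)\cap S_0(P')$, and a minimal element of $S_0(P)$ is minimal in every subset that contains it.

**Theorem 3.** *No faithful semantics has depth less than two, and $\mathrm{Pref}$ has depth exactly two.*

*Proof.* Suppose that a one-step scheme with values $V$ defines a faithful semantics. For $E\subseteq\{1,\dots,n\}^2$, let $P_E$ be the following program over $2n+5$ atoms:
$$\begin{array}{ll}
a\times b\\
x_i\leftarrow a,\ \mathit{not}\,x_j\ (\text{all }j\ne i)&\text{for each }i\\
y_i\leftarrow a,\ \mathit{not}\,y_j\ (\text{all }j\ne i)&\text{for each }i\\
p\leftarrow x_i,y_j&\text{for }(i,j)\in E\\
q\leftarrow x_i,y_j&\text{for }(i,j)\notin E\\
f\leftarrow a,\ \mathit{not}\,p,\ \mathit{not}\,f\\
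f\leftarrow a,\ \mathit{not}\,q,\ \mathit{not}\,f.
\end{array}$$
No answer set contains $f$. An answer set containing $a$ would therefore contain both $p$ and $q$. It would also contain exactly one $x_i$ and exactly one $y_j$, so only one of $p,q$ could be derived. Hence $\{b\}$ is the only answer set. By faithfulness, some $M_E\in S_1(P_E)$ has output $\{b\}$.

Let $E\ne E'$, and choose $(i,j)$ in their symmetric difference. Then $\{a,x_i,y_j,p,q\}$ is an answer set of $P_E\cup P_{E'}$. So $\{b\}$ is not in the meaning of this union, and (1) gives $M_E\ne M_{E'}$. Thus $2^{n^2}\le|V|^{2n+5}$, which is false for large $n$.

It remains to check that $\mathrm{Pref}$ is faithful. The first condition is immediate. For the second, let $M$ be a solid minimal model with $M(a)=T$. Changing every $F^*$ to $F$ preserves the normal rules and the fact $a\times b$, so by minimality $M$ has no $F^*$-atoms. Every model in which $a$ is not $T$ gives it the value $F^*$, and is therefore not selected. Example 1 gives the upper bound. ∎

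**Proposition 1.** *The well-founded semantics of normal programs has depth exactly two.*

*Proof.* Let $\Gamma(Y)$ be the least model of the usual reduct $P^Y$. The true atoms of the well-founded model form the least fixed point $X$ of $\Gamma^2$, and its non-false atoms form $\Gamma(X)$ (Van Gelder 1993).

The condition "$X$ is a model of $P^Y$" is a rule test. Minimizing $X$ with $Y$ fixed defines $X=\Gamma(Y)$ in one step. By Proposition A1, the pairs with $X=\Gamma(Y)$ and $Y=\Gamma(X)$ are also $1$-definable. A second step minimizes $X$ while $Y$ varies, and a recolouring gives the well-founded model.

For the lower bound, associate with a directed graph on $\{1,\dots,n\}$ the rules $b_i\leftarrow\mathit{not}\,a_i$ for all $i$, and $a_j\leftarrow\mathit{not}\,b_i$ for all edges $(i,j)$. For each of the $n!$ directed Hamiltonian paths, the well-founded model makes every $b_i$ true.

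The union of two different such paths contains a cycle. Let $R$ be the set of vertices reachable from a cycle. Then $\{a_i:i\in R\}\cup\{b_i:i\notin R\}$ is an answer set of the union, so its well-founded model does not make every $b_i$ true. By (1), a one-step scheme would need $n!\le|V|^{2n}$, which is false for large $n$. ∎

**Lemma 6.** *A $k$-step scheme yields circuits of depth at most $k+2$ with at most $2(k+1)|V|^{|\Sigma|}+1$ gates.*

*Proof.* For $J\in V^\Sigma$, let $s_i^J(x)$ be the truth value of $J\in S_i(P_x)$. The function $s_0^J$ is either constantly false or the conjunction of the literals $\neg x_j$ for the rules $r_j$ that $J$ violates. For $i\ge1$, the function $s_i^J$ is either constantly false or
$$s_{i-1}^J\wedge\bigwedge_{J'\text{ strictly below }J\text{ in }\le_i}\neg s_{i-1}^{J'}.$$
Eliminate constants and merge the two conjunctions. By induction, $s_i^J$ is computed by one AND gate at depth at most $i+1$, and its negation by one OR gate at that depth. The output is the disjunction of the $s_k^J$ with $c\circ J=I$. ∎

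We use two published lower bounds.

- **(H)** Fix $d\ge2$. The read-once formula with $d$ alternating layers of AND and OR gates, all of fan-in $w$, has no circuits of depth $d-1$ and size polynomial in $w$ (Sipser 1983; Håstad 1986; see Rossman et al. 2015, Section 1.1).
- **(M)** The majority function has no circuits of constant depth and polynomial size (Furst et al. 1984).

Both remain true when the fan-in, or the number of inputs, is restricted to powers of two, since smaller instances are obtained by fixing inputs of larger ones.

**Theorem 4.** *For every $k\ge1$, some semantics between $\mathrm{Pref}$ and $\mathrm{AS}$ has depth exactly $k$.*

*Proof.* For $k=1$, take $\mathrm{AS}$. Under a scheme with no steps, adding rules over the same alphabet can only remove outputs, and this is false for $\mathrm{AS}$. For $k=2$, take $\mathrm{Pref}$.

Let $k\ge3$. We use the following rule tests on sets of atoms:

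- $\alpha_i(X,X')$: the sets $X$ and $X'$ agree on the last head atom of every rule with between $2$ and $i+2$ options;
- $\gamma_k(X)$: every rule with one option and a nonempty body has a body that is classically false in $X$.

For $i=k-1,\dots,0$, put
$$\gamma_i(X)=\neg\exists X'\big(\alpha_i(X,X')\wedge\gamma_{i+1}(X')\big),$$
and let $\theta=\exists X\,\gamma_0(X)$. This sentence has negation depth $k$. By Lemma 2, $\mathrm{Pref}$ and $\mathrm{AS}$ have defining formulas of negation depth at most $3$. By Lemma 3, some $k$-step scheme agrees on connected programs with
$$X\in\mathrm{Pref}(P)\ \vee\ \big(X\in\mathrm{AS}(P)\wedge\theta\big).$$
Let $\mathrm{Sem}_k$ be its semantics. It lies between $\mathrm{Pref}$ and $\mathrm{AS}$ on connected programs, and hence on all programs by modularity.

For the lower bound, let $w=2^n$. Take atoms $a,b,g$ and disjoint blocks $\Sigma_0,\dots,\Sigma_k$ of $n$ further atoms each. Let $P$ consist of
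$$g,\qquad a\times b\leftarrow g,\qquad g\times\underbrace{p\times\cdots\times p}_{i+1}\quad(0\le i\le k,\ p\in\Sigma_i).$$
For $Y\subseteq\Sigma_0\cup\dots\cup\Sigma_k$ and $1\le j\le w$, define a rule $r_{Y,j}$ with head $g$. Its body lists the atoms of $Y$ and then the negations of the other atoms of the blocks, with the first literal written $j$ times. These rules are distinct. Let $P_x$ consist of $P$ and the rules with $x_{Y,j}=1$.

Every $P_x$ is connected. Its models give $g$ the value $T$, which satisfies all rules except $a\times b\leftarrow g$. So its answer sets are $\{g,a\}$ and $\{g,b\}$, and only the first is in $\mathrm{Pref}(P_x)$. Hence $\{g,b\}\in\mathrm{Sem}_k(P_x)$ if and only if $\theta$ holds of $P_x$.

On $P_x$, the test $\alpha_i$ requires agreement on $b$ and on $\Sigma_0,\dots,\Sigma_i$. By downward induction, $\gamma_i(X)$ depends only on the sets $Y_h=X\cap\Sigma_h$ with $h\le i$, and
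$$\gamma_k(Y_0,\dots,Y_k)=\neg\bigvee_{j=1}^w x_{Y_0\cup\dots\cup Y_k,\,j},$$
$$\gamma_i(Y_0,\dots,Y_i)=\neg\bigvee_{Y_{i+1}\subseteq\Sigma_{i+1}}\gamma_{i+1}(Y_0,\dots,Y_{i+1}),\qquad\theta=\bigvee_{Y_0\subseteq\Sigma_0}\gamma_0(Y_0).$$
Push the negations to the inputs. Up to negating the inputs and the output, $\theta$ is the formula in (H) with $d=k+2$.

If $\mathrm{Sem}_k$ had depth at most $k-1$, Lemma 6 would give circuits for this formula of depth $k+1$ and size $2^{O(n)}=w^{O(1)}$. This contradicts (H). ∎

**Theorem 5.** *No scheme defines the cardinality-preferred answer sets, even for heads with at most two options.*

*Proof.* Let $w=2^n$. Let $P$ contain the facts $z_1,\dots,z_n$ and the rules
$$a\leftarrow\mathit{not}\,b,\qquad b\leftarrow\mathit{not}\,a,\qquad f\leftarrow a,b,\mathit{not}\,f,$$
together with $b\times a\leftarrow Z$ for $w/2$ different sets $Z\subseteq\{z_1,\dots,z_n\}$. The optional rules are the $w$ rules $a\times b\leftarrow Z$.

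Every $P_x$ has exactly two answer sets, $\{a,z_1,\dots,z_n\}$ and $\{b,z_1,\dots,z_n\}$. The first gives degree $2$ to $w/2$ rules. The second gives degree $2$ to the optional rules that are present. All other degrees are $1$. So the first is cardinality-preferred exactly when at least half of the bits of $x$ are $1$.

By Lemma 6, a scheme would yield circuits for majority of constant depth and size $2^{O(n)}=w^{O(1)}$. This contradicts (M). ∎
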